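# Trading Monotonicity for Generalization in Pseudo-Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A visit count never goes down. We ask whether a pseudo-count, the substitute that Bellemare et al. (2016) derive from a density model, can keep this property while generalizing across states. For Bayesian mixtures it cannot. On any countable state space, the only mixtures that learn from data and have nondecreasing pseudo-counts are the Dirichlet estimators, whose pseudo-counts are visit counts plus constants. We then determine how far pseudo-counts must fall. A mixture or penalized maximum likelihood model of dimension $d$ on $K$ states lets some pseudo-count fall by a factor of $(1-o(1))\log K/\log d$, and factored models attain this bound. We also show that no such model reproduces hash or kernel counts within any constant factor.

## 1 Introduction

Count-based exploration pays an agent a bonus of order $N(x)^{-1/2}$ for reaching a state it has visited $N(x)$ times. Because $N(x)$ only grows, a state that has become familiar stays familiar. The analyses of R-max (Brafman and Tennenholtz, 2002) and MBIE-EB (Strehl and Littman, 2008) use this fact to bound the time spent in unfamiliar states. Several non-tabular counts share the property, including hash counts (Tang et al., 2017), kernel counts, and the elliptical count of linear bandits (Abbasi-Yadkori et al., 2011).

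Bellemare et al. (2016) obtain a count from a density model. If the model gives $x$ probability $\rho$, and would give it probability $\rho'$ after one more visit, the *pseudo-count* of $x$ is
$$\hat N=\frac{\rho\,(1-\rho')}{\rho'-\rho}.$$
The attraction is that $\hat N$ inherits the model's ability to generalize. One would hope that a visit adds something to the pseudo-counts of similar states and takes nothing from the others. When a neural model fails to behave this way, the optimizer is the obvious suspect. But suppose that inference is exact and no data are discarded. Which models then have pseudo-counts that never go down?

We show that only tabular models do. Among Bayesian mixtures, monotonicity characterizes the Dirichlet estimator (Theorem 1). The result needs no smoothness or parametric assumption on the prior.

We then allow pseudo-counts to fall by a factor of at most $C$. Visit counts have $\ell^1$ norm $n$ after $n$ steps. We show that such pseudo-counts, capped at $n$, have $\ell^C$ norm at most of order $n$, up to an entropy factor (Theorem 2). The permitted fall is thus an exponent limiting how many states can be familiar at once. For a model of dimension $d$ on $K$ states, we find that $C\ge(1-o(1))\log K/\log d$ (Theorem 3). Factored models show that both the exponent and the leading constant are sharp.

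## 2 Notation

The state space $\mathcal X$ is countable and has at least two elements. A *history* $h$ is a finite sequence of states, with length $|h|$, visit counts $N(x;h)$ and empirical distribution $\mu_h$. We write $hg$ for concatenation and $x^j$ for $j$ copies of $x$. Logarithms are natural, $H$ is Shannon entropy, and $e_x$ is the unit vector at $x$.

A *model* assigns a distribution $\rho(\cdot\,;h)$ to each history. All our models are strictly positive and *learning-positive*, meaning that $\rho(x;hx)\ge\rho(x;h)$. The pseudo-count is
$$\hat N(x;h):=\frac{1-\rho(x;hx)}{\rho(x;hx)/\rho(x;h)-1}\in(0,\infty].\tag{1}$$
A model is *order-invariant* if it depends on $h$ only through the visit counts.

A *mixture* is given by a prior $w$ on strictly positive distributions $\theta$ over $\mathcal X$. With $\Pr(x_1\cdots x_n):=\mathbb E_w\prod_t\theta(x_t)$, it predicts
$$\xi(x;h):=\Pr(hx)/\Pr(h).$$
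These are mixtures over non-adaptive models in the terminology of Bellemare et al. They are order-invariant, and learning-positive by the Cauchy–Schwarz inequality. Directed graphical models with Dirichlet factors are examples. We exclude point-mass priors, which never learn and have $\hat N\equiv\infty$.

## 3 From Counts to Drawdowns

We measure the failure of monotonicity by the largest fall from an earlier value.

**Definition 1 (Drawdown).** The *drawdown* of a model is the least $C\ge1$ such that
$$\hat N(x;hg)\ge \hat N(x;h)/C\qquad\text{for all }x,h,g.$$
It is infinite if there is no such $C$.

### 3.1 Pseudo-Counts and the Log-Odds

Let $G(x;h):=\log\frac{\rho(x;h)}{1-\rho(x;h)}$. Rearranging (1) gives
$$G(x;hx)-G(x;h)=\log\big(1+1/\hat N(x;h)\big).\tag{2}$$
A bound on the drawdown therefore limits how much additional data can speed up the learning of $x$.

**Lemma 1.** *An order-invariant model with drawdown $C<\infty$ satisfies, for all $x,h,g,j$,*
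$$G(x;hgx^j)-G(x;hg)\le C\,\big[G(x;hx^j)-G(x;h)\big].$$

*Proof.* By order-invariance, $\hat N(x;hgx^i)\ge\hat N(x;hx^i)/C$. Apply (2) and $\log(1+Cz)\le C\log(1+z)$, then sum over $i<j$. ∎

### 3.2 Losing Count in a Factored Model

Let $\mathcal X=\{1,\dots,q\}^k$, which we may view as frames with $k$ pixels and $q\ge2$ colours. The *factored model* predicts each pixel independently, using a Dirichlet estimator with parameter $\alpha$ for every colour. Let $a_i$ be $\alpha$ plus the number of frames in $h$ that agree with $x$ at pixel $i$. Then $\rho(x;h)=\prod_i\big(a_i/(|h|+q\alpha)\big)$.

**Proposition 1.** *With $a=\min_i a_i$, the factored model satisfies*
$$\frac{a+1}{k}-1\le\hat N(x;h)\le a .$$
*If $\alpha>k-1$, its drawdown lies between $k$ and $k\alpha/(\alpha-k+1)$.*

This model generalizes widely, since cycling through the $q$ single-colour frames makes all $q^k$ frames familiar. It also loses count. After $n$ visits to $x$, the pseudo-count of $x$ is asymptotic to $n$. After a further $n$ visits to a frame that differs at every pixel, it is asymptotic to $2(1-2^{-k})n/k$.

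## 4 The Connection to Dirichlet Estimators

One might try to remove these falls by choosing a better prior. Our first theorem shows that doing so removes all generalization.

**Theorem 1.** *For a mixture $\xi$ on a countable state space, the following are equivalent.*

*(a) $\hat N(x;hy)\ge\hat N(x;h)$ for all histories $h$ and all states $y\ne x$.*

*(b) The drawdown of $\xi$ is $1$.*

*(c) There is a summable $\phi:\mathcal X\to(0,\infty)$ such that*
$$\xi(x;h)=\frac{N(x;h)+\phi(x)}{|h|+\sum_y\phi(y)} .$$

*In this case $\hat N(x;h)=N(x;h)+\phi(x)$.*

The models in (c) are exactly the tabular estimators in Corollary 1 of Bellemare et al. For every other mixture, some observation makes another state strictly less familiar than it was before.

The proof, in Appendix B, studies the limit in which one state is repeated forever. Monotonicity forces the remaining probability to decay like $b/j$ after $j$ repetitions, where each observation of another state adds exactly one to $b$. Comparing these limits across states bounds every predicted probability from above. The bounds sum to one, so they are all equalities.

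## 5 Asymptotic Analysis

We now ask how much generalization a finite drawdown permits. In this section and the next, $\mathcal X$ has $K<\infty$ states, and the model need not be Bayesian.

Let $\mathcal M$ be a class of at least two strictly positive distributions. For $\nu\in[0,\infty)^{\mathcal X}$ define
$$F(\nu):=\sup_{\theta\in\mathcal M}\sum_x\nu(x)\log\theta(x).$$
With $0\log0=0$, the supremum is attained on the closure $\overline{\mathcal M}$. We call the points attaining it the *maximizers at $\nu$*.

**Definition 2 (Likelihood-based model).** An order-invariant model $\rho$ is *likelihood-based*, with class $\mathcal M$, if the following holds. Whenever all maximizers at a distribution $\mu$ give $x$ the same probability $p$, we have $\rho(x;h)\to p$ as $|h|\to\infty$ and $\mu_h\to\mu$.

Every mixture is likelihood-based, as is every penalized maximum likelihood estimator over $\mathcal M$ (Lemma 4). Our main tool says that the class of a model with small drawdown can memorize any data.

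**Proposition 2.** *If a likelihood-based model has drawdown $C<\infty$, then every distribution $\mu$ satisfies*
$$-F(\mu)\le C\,\big(H(\mu)+\gamma\big),$$
*where $\gamma=0.577\ldots$ is Euler's constant.*

The bound does not involve $K$. Given any $m$ states, however unrelated, some member of the class gives them probabilities with geometric mean at least $(2m)^{-C}$. The first consequence is a pigeonhole principle.

**Theorem 2.** *Let a likelihood-based model have drawdown $C<\infty$. For all sufficiently long histories $h$, writing $n=|h|$,*
$$\Big(\sum_x\min\{\hat N(x;h),n\}^{C}\Big)^{1/C}\le 35\,\big(1+H(\mu_h)\big)\,n .$$
*If $C=1$, then moreover $\rho(x;h)=\mu_h(x)+o(1)$ and $\hat N(x;h)\le N(x;h)+o(n)$ as $n\to\infty$.*

At most $1/\varepsilon$ states can have a visit count of $\varepsilon n$ or more. For pseudo-counts and $\varepsilon\le1$, Theorem 2 gives the bound $(35(1+H(\mu_h))/\varepsilon)^C$.

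The exponent cannot be lowered. The factored model has drawdown arbitrarily close to $k$, and on uniformly distributed data every state has $\lim\hat N/n\ge1/(kq)$. For $r<k$, its $\ell^r$ norm divided by $n$ is then asymptotically at least $q^{k/r-1}/k$. This grows polynomially in $q$, while the entropy is only $k\log q$.

The second consequence concerns the size of the model. The *pseudo-dimension* of $\mathcal M$ is the VC dimension of the sets $\{(x,t):\theta(x)>t\}$, for $\theta\in\mathcal M$. It is at most $d$ when, for example, the functions $\theta$ or $\log\theta$ lie in a linear space of dimension $d$.

**Theorem 3.** *If the class of a likelihood-based model has pseudo-dimension at most $d$, then its drawdown satisfies*
$$C\ge\Big(1-\frac{2d}{m}\Big)\frac{\log K}{\log 6m}\qquad\text{for every integer }m\ge1 .$$
*In particular, $C\ge(1-o(1))\log K/\log d$ as $d\to\infty$, uniformly in $K$.*

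For the factored model, $K=q^k$ and we may take $d=kq$. If $\log k=o(\log q)$ and $\alpha/k\to\infty$, Proposition 1 gives it drawdown $(1+o(1))\log K/\log d$. In this regime, no likelihood-based model of the same dimension keeps count asymptotically better than independent pixels do.

For a sense of scale, consider the $42\times42$ frames with 3-bit pixels used in Atari experiments (Ostrovski et al., 2017). Taking $m=50d$ with $d=10^9$ shows that every likelihood-based model of pseudo-dimension at most $10^9$ on these frames has drawdown above $130$.

## 6 Comparison with Other Generalized Counts

Let $R(x;h)>0$ be a count that never decreases as $h$ is extended. Say that a model *reproduces $R$ within a factor $D$* if $R/D\le\hat N\le R$ on all histories. Its bonus then lies between one and $\sqrt D$ times the bonus of $R$.

**Corollary 1.** *(a) Suppose that $R(x;y^n)\ge cn$ for some $x\ne y$, some $c>0$ and all $n$. Then no likelihood-based model reproduces $R$ within a finite factor.*

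*(b) Let $\mathcal X$ consist of $K$ unit vectors in $\mathbb R^2$, two of them orthogonal, and let*
$$R(x;x_1\cdots x_n)=\Big(x^\top\big(I+\textstyle\sum_t x_tx_t^\top\big)^{-1}x\Big)^{-1}.$$
*If a likelihood-based model reproduces $R$ within a factor $D$, then $K\le(120D)^D$. Hence $D\ge(1-o(1))\log K/\log\log K$.*

Part (a) covers every hash count with a collision, and every count built from a nonnegative kernel with a positive off-diagonal entry. Part (b) concerns the elliptical count, whose regret guarantees do not depend on $K$. Neither part restricts the dimension of the density model.

## 7 Related Work

The closest work is that of Taïga et al. (2018). They compute the pseudo-counts of a model that aggregates states, and find that these can exceed the aggregated counts by an unbounded amount. A failure of monotonicity for that model can be read from their formula. Corollary 1(a) shows that no other likelihood-based model removes the mismatch. Their own remedy changes the definition of the pseudo-count, and so lies outside our results.

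Osband et al. (2018) illustrate that a density-based bonus can be misaligned with the uncertainty in a linear bandit. Corollary 1(b) gives a quantitative obstruction for all likelihood-based models. Ostrovski et al. (2017) discuss forgetting as a hazard of training neural density models online, whereas the falls studied here occur under exact inference. Martin et al. (2017) derive pseudo-counts from factored models over features.

The classical characterizations of Dirichlet priors assume equalities. Johnson's sufficientness postulate asks that the probability of $x$ depend only on $N(x;h)$ and $|h|$, and needs at least three states (Zabell, 1982). Diaconis and Ylvisaker (1979) characterize conjugate priors through linear posterior means. Condition (a) of Theorem 1 is an inequality, allows dependence on all the counts, and also applies to two states. We are not aware of an earlier characterization by this condition. The difficulty of reconciling generalization by analogy with other axioms is an old theme in inductive logic (e.g. Spohn, 1981).

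The last step in the proof of Theorem 3 bounds a Shtarkov sum by discretizing the class, a standard technique in universal coding (Shtarkov, 1987; Cesa-Bianchi and Lugosi, 2006).

## 8 Future Directions

Our results show that generalization forces pseudo-counts to fall, and determine by how much. They concern the worst case over histories, and leave several questions open.

**The onset of generalization.** Drawdown $1$ forces a tabular limit, while two factors generalize with drawdown arbitrarily close to $2$. We do not know whether a drawdown below $2$ forces $\overline{\mathcal M}$ to be the whole simplex.

**The agent's own histories.** We do not bound the length of the histories that exhibit a fall, nor show that an agent will produce them. Relating drawdown to regret would require both.

**Order-dependent models.** Context tree switching and online gradient descent are not order-invariant, so Lemma 1 does not apply to them. It may be possible to use this freedom to design accurate models with monotone pseudo-counts.

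## A The Factored Model

*Proof (Proposition 1).* Put $z=|h|+q\alpha$, $p_i=a_i/z$ and $p_i'=(a_i+1)/(z+1)$, so that $\rho=\prod_ip_i$ and $\rho'=\prod_ip_i'$. With $v_i=1/p_i-1$,
$$\frac1\rho-1=\sum_{\emptyset\ne T\subseteq\{1,\dots,k\}}\ \prod_{i\in T}v_i .$$
A visit to $x$ multiplies $v_i$ by $a_i/(a_i+1)$. It therefore multiplies each term by at least $(a/(a+1))^k\ge1-k/(a+1)$. By (2), it multiplies the sum by $\hat N/(\hat N+1)$. Hence $\hat N+1\ge(a+1)/k$.

For the upper bound, suppose that $a_1=a$. Since $p_i'/p_i=1+(1-p_i')/a_i$ and $p_1a_i\le a$,
$$\frac{\rho'}\rho-1\ge\frac{1-p_1'}{a}+\frac{p_1'}{p_1}\sum_{i\ge2}\frac{1-p_i'}{a_i}\ge\frac{1-p_1'+p_1'\sum_{i\ge2}(1-p_i')}{a}\ge\frac{1-\rho'}{a}.$$
Thus $\hat N\le a$. The upper bound on the drawdown follows because $a$ is nondecreasing and at least $\alpha$.

If all $a_i$ equal $a$, and all $p_i'$ equal $p'$, then (1) gives, as $a\to\infty$,
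$$\hat N\sim a\,\frac{1-p'^{\,k}}{k(1-p')}.\tag{3}$$
Hence $\hat N(x;x^n)\sim n$. If $y$ differs from $x$ at every pixel, then $p'\to1/(1+r)$ along the histories $x^ny^{rn}$. Letting $n\to\infty$ and then $r\to\infty$ shows that the drawdown is at least $k$. ∎

The values quoted in Sections 3.2 and 5 follow from (3) with $p'\to1/2$ and $p'\to1/q$ respectively.

## B The Connection to Dirichlet Estimators

Throughout this section $\xi$ is a mixture satisfying condition (a) of Theorem 1. The proof of Lemma 1 then applies with $C=1$ whenever $g$ does not contain $x$. Define
$$u(x;h):=\frac{1}{\xi(x;h)}-1=e^{-G(x;h)},\qquad b(x;h):=\limsup_{j\to\infty}\ j\,u(x;hx^j).$$

**Lemma 2.** *For all $x$ and $h$, we have $\xi(x;hx^j)\to1$, $\hat N(x;h)<\infty$, and $b(x;h)\ge|h|-N(x;h)$.*

*Proof.* The probability $\xi(x;hx^j)$ is a ratio of consecutive moments of $\theta(x)$ under the posterior given $h$. It therefore increases to the essential supremum $\theta^*(x)$. This does not depend on $h$, because every posterior is equivalent to the prior.

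Suppose that $\theta^*(x)<1$. Apply Lemma 1 with $h$ empty and $g=y\neq x$, and let $j\to\infty$. We find that observing $y$ first does not lower the probability of $x$, that is, $\operatorname{Cov}_w(\theta(x),\theta(y))\ge0$. These covariances sum over $y\ne x$ to $-\operatorname{Var}_w\theta(x)$. So $\theta(x)$ is almost surely a positive constant. Then $\theta^*(y)<1$ for every $y$, and the same argument makes $w$ a point mass, which we excluded.

Hence $\theta^*(x)=1$. As $\theta(x)<1$ almost surely, $\theta(x)$ has positive variance under every posterior, and $\hat N(x;h)$ is finite.

Finally, let $r=|h|-N(x;h)\ge1$ and suppose that $b(x;h)<\infty$. We have $\Pr(hx^J)\le\max_{z\in[0,1]}z^r(1-z)^J\le(r/J)^r$, while
$$\frac{\Pr(h)}{\Pr(hx^J)}=\prod_{j<J}\big(1+u(x;hx^j)\big)\le J^{\,b(x;h)+o(1)}.$$
Letting $J\to\infty$ gives $b(x;h)\ge r$. ∎

**Lemma 3.** *If $x\ne y$ and $h$ contains $x$, then $b(y;h)<\infty$ and $b(y;hx)=b(y;h)+1$.*

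*Proof.* For $i\ge0$ and $j\ge1$ write
$$p_{ij}=\xi(x;hx^iy^j),\quad q_{ij}=\xi(y;hx^iy^j),\quad n_i=\hat N(x;hx^iy),\quad b_i=b(y;hx^i).$$
By Lemma 2, $b_i\ge i+1$, and as $j\to\infty$ we have $q_{ij}\to1$ and $p_{ij}\to0$. By (1) and condition (a),
$$1\le p_{i+1,j}/p_{ij}\le1+1/n_i .\tag{4}$$
Since $p_{ij}q_{i+1,j}=q_{ij}p_{i,j+1}$, we may define $\kappa_{ij}$ and $\lambda_{ij}$ by
$$1+\kappa_{ij}=\frac{p_{ij}}{p_{i,j+1}}=\frac{q_{ij}}{q_{i+1,j}},\qquad\lambda_{ij}=\frac{\kappa_{ij}}{1-q_{ij}}.$$
Substitution gives
$$\frac{u(y;hx^{i+1}y^j)}{u(y;hx^iy^j)}=1+\lambda_{ij}.\tag{5}$$
By (2) and condition (a), this ratio is nondecreasing in $j$. Since $p_{ij}\to0$, some $\kappa_{ij}$ is positive for each $i$. Hence $\lambda_{ij}$ increases to a limit $\lambda_i\in(0,\infty]$.

*Finiteness.* Under the posterior given $hx^iy^j$, the variables $\theta(x)/p_{ij}$ and $\theta(y)/q_{ij}$ have variances $p_{i+1,j}/p_{ij}-1$ and $q_{i,j+1}/q_{ij}-1$. Their covariance is $-\kappa_{ij}/(1+\kappa_{ij})$. By Cauchy–Schwarz and (4),
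$$\Big(\frac{\kappa_{ij}}{1+\kappa_{ij}}\Big)^2\le\frac{q_{i,j+1}-q_{ij}}{n_i\,q_{ij}} .$$
So $\kappa_{ij}\to0$ as $j\to\infty$, and
$$\frac1{1-q_{i,j+1}}-\frac1{1-q_{ij}}\ \ge\ \frac{q_{i,j+1}-q_{ij}}{(1-q_{ij})^2}\ \ge\ \frac{n_i\,q_{ij}\,\lambda_{ij}^2}{(1+\kappa_{ij})^2}\ \longrightarrow\ n_i\lambda_i^2 .$$
Summing over $j$ yields
$$b_i\le\frac1{n_i\lambda_i^2}.\tag{6}$$
As $\lambda_i>0$ and $b_i\ge1$, both $b_i$ and $\lambda_i$ are finite. By (5), $b_{i+1}=(1+\lambda_i)b_i$.

*Linear growth.* The sums
$$S_i(J):=\sum_{j=1}^{J-1}\log(1+\kappa_{ij})=\log(p_{i1}/p_{iJ})$$
diverge, and their terms are eventually positive. By (4), $S_{i+1}(J)-S_i(J)$ is bounded in $J$, so $S_{i+1}(J)/S_i(J)\to1$. By (5), the ratio of their $j$th terms tends to
$$\lim_{j\to\infty}\frac{\lambda_{i+1,j}(1-q_{i+1,j})}{\lambda_{ij}(1-q_{ij})}=\frac{\lambda_{i+1}(1+\lambda_i)}{\lambda_i}.$$
The Stolz–Cesàro theorem forces this limit to be $1$. Consequently $\sigma:=\lambda_ib_i$ does not depend on $i$, and $b_i=b_0+\sigma i$.

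*The slope is one.* From $b_i\ge i+1$ we get $\sigma\ge1$. From (6) we get $n_i\le b_i/\sigma^2=i/\sigma+O(1)$. Then (2) gives
$$u(x;hyx^I)=u(x;hy)\prod_{i<I}(1+1/n_i)^{-1}=O(I^{-\sigma}).$$
Since $b(x;hy)\ge1$ by Lemma 2, we must have $\sigma\le1$. ∎

*Proof (Theorem 1).* Substituting (c) into (1) gives $\hat N=N+\phi$, so (c) implies (b). Clearly (b) implies (a).

Assume (a), and set $A(y;h):=b(y;h)/u(y;h)$. For $x\ne y$, Lemma 1 gives
$$\frac{u(y;hy^j)}{u(y;h)}\le\frac{u(y;hxy^j)}{u(y;hx)},$$
and so $A(y;h)\le A(y;hx)$. With Lemma 3, this shows that $A$ and $b$ are always finite.

Fix $x$, $h$ and a finite set $S\subseteq\mathcal X\setminus\{x\}$. For $y\in S$, Lemma 3 gives $b(y;hx^i)=i+O(1)$, and we also have $1/u(y;hx^i)\le\xi(y;hx^i)/\xi(x;hx^i)$. Thus for $i\ge1$,
$$\sum_{y\in S}A(y;hx)\le\sum_{y\in S}A(y;hx^i)\le\big(i+O(1)\big)\,u(x;hx^i).$$
Letting $i\to\infty$ and then enlarging $S$, we obtain
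$$\sum_{y\ne x}A(y;h)\le\sum_{y\ne x}A(y;hx)\le b(x;h).\tag{7}$$
Hence $Z(h):=\sum_yA(y;h)$ is finite, and for every $x$,
$$Z(h)\le A(x;h)+b(x;h)=A(x;h)/\xi(x;h).$$
Multiply by $\xi(x;h)$ and sum over $x$. Both sides become $Z(h)$, so equality holds for every $x$, and therefore throughout (7).

In particular, $A(y;hx)=A(y;h)$ whenever $x\neq y$. So $A(y;h)=a_y(N(y;h))$ for some function $a_y$, which is positive because $b(y;hx)\ge1$. We have shown that
$$\xi(x;h)=\frac{a_x(N(x;h))}{Z(h)},\qquad b(y;h)=\sum_{x\ne y}a_x(N(x;h)).$$
Lemma 3 now gives $a_x(i+1)=a_x(i)+1$ for $i\ge1$. For $i=0$, take $y\ne x$. The identity $\xi(x;y)\,\xi(y;yx)=\xi(y;y)\,\xi(x;yy)$ gives $Z(yx)=Z(yy)$, so
$$a_x(1)-a_x(0)=a_y(2)-a_y(1)=1.$$
This proves (c) with $\phi(x)=a_x(0)$. ∎

## C Asymptotic Analysis

The function $F$ is finite, convex, positively homogeneous and nonincreasing in each coordinate. It is also continuous. Indeed, it is lower semicontinuous as a supremum of linear functions, and $\nu'\to\nu$ implies $\nu'\ge(1-o(1))\nu$, whence $F(\nu')\le(1-o(1))F(\nu)$.

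A *penalized maximum likelihood estimator* predicts with a maximizer over $\mathcal M$ of $\sum_xN(x;h)\log\theta(x)-\operatorname{pen}(\theta)$, for a fixed penalty $\operatorname{pen}:\mathcal M\to[0,\infty)$. We assume that a maximizer exists and that ties are broken as a function of the counts. Adding the optimality inequalities for $h$ and $hx$ shows that the estimator is learning-positive.

**Lemma 4.** *Penalized maximum likelihood estimators are likelihood-based. So is a mixture whose prior is carried by a class $\mathcal M_0$ of strictly positive distributions, with $\mathcal M=\mathcal M_0\cap\operatorname{supp}w$.*

*Proof.* Let $L_\mu(\theta)=\prod_x\theta(x)^{\mu(x)}$, and let $U$ be an open neighbourhood of the maximizers at $\mu$. By compactness, $L_\mu\le c$ on $\overline{\mathcal M}\setminus U$ for some $0<c<e^{F(\mu)}$. If $\mu_h\to\mu$ then $\mu_h\ge(1-o(1))\mu$, so $L_{\mu_h}\le c+o(1)$ on that set.

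Choose $\theta_0\in\mathcal M$ and $c'$ with $c<c'<L_\mu(\theta_0)$. Since $\theta_0$ is strictly positive, eventually $L_{\mu_h}\ge c'$ on a fixed neighbourhood $V$ of $\theta_0$. The likelihood $L_{\mu_h}^{|h|}$ is thus exponentially larger on $V$ than on $\overline{\mathcal M}\setminus U$. The penalized estimator therefore eventually lies in $U$. For a mixture $w(V)>0$, so the posterior mass of $U$ tends to one. ∎

**Lemma 5.** *Let a likelihood-based model have drawdown $C<\infty$. Fix $x$ and a nonzero $\eta\ge0$ with $\eta(x)=0$, and put $f(t)=F(\eta+te_x)$. Then $f$ is differentiable for $t>0$, and all maximizers at $\eta+te_x$ give $x$ probability $p(t)=e^{f'(t)}\in(0,1)$. The function $\Gamma=\log\frac p{1-p}$ satisfies*
$$0\le\log\frac{p(t')}{p(t)}\le\Gamma(t')-\Gamma(t)\le C\log\frac{t'}t\qquad(0<t<t').\tag{8}$$
*Moreover, $F(e_x)=0$.*

*Proof.* For $t>0$, a maximizer $\theta$ at $\eta+te_x$ has $0<\theta(x)<1$, and $\log\theta(x)$ is a subgradient of $f$ at $t$. Define $p$ and $\Gamma$ using the right derivative of $f$. Then $p\in(0,1)$, and both functions are nondecreasing and right-continuous. This gives the first two inequalities of (8). Outside a countable set of $t$, the function $f$ is differentiable and all maximizers give $x$ probability $p(t)$.

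Let $\lambda\ge1$ and $t<t'$ be such that $t,t',\lambda t,\lambda t'$ avoid this set. Choose $h$ with counts $\lfloor\ell(\eta/\lambda+te_x)\rfloor$, choose $g$ so that $hg$ has counts $\lfloor\ell(\eta+te_x)\rfloor$, and let $j=\lfloor\ell(t'-t)\rfloor$. Letting $\ell\to\infty$ in Lemma 1 gives
$$\Gamma(t')-\Gamma(t)\le C\,\big[\Gamma(\lambda t')-\Gamma(\lambda t)\big].$$
By right-continuity this holds for all $0<t<t'$ and $\lambda\ge1$. Summing over $\lambda=1,\,t'/t,\,(t'/t)^2,\dots$ shows that, as $s\to\infty$,
$$\Gamma(s)\ge\beta\log s-O(1),\qquad\beta:=\frac{\Gamma(t')-\Gamma(t)}{C\log(t'/t)} .\tag{9}$$
If $\beta>1$, then $-\log p(s)=O(s^{-\beta})$ is integrable at infinity, and $f$ is bounded below. But
$$f(s)\le\max_{z\in(0,1)}\big[\|\eta\|_1\log z+s\log(1-z)\big]\longrightarrow-\infty .$$
So $\beta\le1$, which completes (8). In particular $p$ is continuous, and $f$ is differentiable.

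Suppose that $\theta^*(x):=e^{F(e_x)}<1$. For every $\eta$ we have $p\le\theta^*(x)$, so $\Gamma$ is bounded above and (9) forces $\beta=0$. Thus $p$ is constant, and equals $\exp\lim_{s\to\infty} f(s)/s=\theta^*(x)$. By Gibbs' inequality, each $\theta\in\mathcal M$ is a maximizer at $\nu=\theta$. Hence $\theta(x)=\theta^*(x)$ throughout $\mathcal M$. Then $\theta^*(y)<1$ for every $y$, and the same argument shows that $\mathcal M$ has only one element, a contradiction. ∎

### C.1 Memorization (Proposition 2)

*Proof.* Let $\Psi(\nu):=F(\nu)-C\sum_x\nu(x)\log\nu(x)$. By (8), $f'(t)-C\log t$ is nonincreasing. Since also $F(te_x)=0$, the function $\Psi$ is concave in each coordinate separately on $[0,\infty)^{\mathcal X}$.

Let $\nu$ be a nonnegative integer vector with total $m\ge2$, and let $\theta$ be a maximizer at $\nu$. If $\nu(x)\ge1$, the tangent inequality in coordinate $x$ reads
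$$\Psi(\nu-e_x)\le\Psi(\nu)-\big[\log\theta(x)-C\log\nu(x)-C\big].$$
Multiplying by $\nu(x)$ and summing,
$$\sum_{x:\,\nu(x)\ge1}\nu(x)\Psi(\nu-e_x)\le(m-1)\Psi(\nu)+Cm .$$
Let $\psi_m$ be the minimum of $\Psi(\nu)/m$ over nonnegative integer vectors with total $m$. Then $\psi_1=0$, and the last inequality gives $\psi_m\ge\psi_{m-1}-C/(m-1)$. Therefore
$$\psi_m\ge-C\sum_{i=1}^{m-1}\frac1i\ge-C(\log m+\gamma).$$
For $\mu=\nu/m$ we have $\Psi(\nu)/m=F(\mu)+CH(\mu)-C\log m$. This proves the claim for rational $\mu$, and continuity extends it to all $\mu$. ∎

### C.2 The Pigeonhole Principle (Theorem 2)

*Proof.* Take any sequence of histories with $n=|h|\to\infty$. Passing to a subsequence, assume that $\mu_h\to\mu$ and that $\min\{\hat N(x;h)/n,1\}\to s(x)$ for every $x$. Put $\tau=1+H(\mu)$. We claim that
$$\liminf\rho(x;h)\ge\Big(\frac{s(x)}{e^{3.55}\,\tau}\Big)^{C}.\tag{10}$$
Summing over $x$ then gives $\|s\|_C\le e^{3.55}\tau<35\tau$. So the stated bound cannot fail for arbitrarily long histories.

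To prove (10), fix $x$ with $s=s(x)>0$. By Lemma 5, for $t>0$ all maximizers at $\mu+te_x$ give $x$ a common probability $P(t)$, with $P\equiv1$ if $\mu=e_x$. The distribution $(\mu+\tau e_x)/(1+\tau)$ has entropy at most $\log2+H(\mu)/(1+\tau)$. By Proposition 2 and $\tau\ge1$,
$$\tau\log P(\tau)\ge F(\mu+\tau e_x)\ge-C\big[\tau-1+(1+\tau)(\log2+\gamma)\big]\ge-2.55\,C\tau .$$
Since $s\le\tau$, (8) gives
$$P(s)\ge P(\tau)\Big(\frac{\mu(x)+s}{\mu(x)+\tau}\Big)^C\ge e^{-2.55C}(s/\tau)^C .$$
Now append $j=\lfloor sn\rfloor$ copies of $x$ to $h$. The pseudo-count of $x$ stays at least $\hat N(x;h)/C$, so by (1),
$$\log\rho(x;hx^j)-\log\rho(x;h)\le\frac{jC}{\hat N(x;h)}\le C+o(1).$$
As $\rho(x;hx^j)\to P(s)$, this proves (10).

*The case $C=1$.* Let $\mu$ be strictly positive, and apply Lemma 5 with $\eta=\mu-\mu(x)e_x$. By (8), $te^{-\Gamma(t)}$ is nondecreasing, with a limit $b\le\infty$. Since $f(t)/t\to F(e_x)=0$, we have $p(t)\to1$. Hence $-tf'(t)\to b$, and so $-f(t)/\log t\to b$.

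For $t\geq1$, let $B$ be a vector of independent Bernoulli variables with mean $\eta/t$. Jensen's inequality, applied one coordinate at a time, gives
$$\Psi(e_x+\eta/t)\ge\mathbb E\,\Psi(e_x+B)=O(1/t),$$
because $\Psi(e_x)=0$. Thus $f(t)=tF(e_x+\eta/t)\ge-\|\eta\|_1\log t-O(1)$, and $b\le1-\mu(x)$. Evaluating $te^{-\Gamma(t)}\le b$ at $t=\mu(x)$ gives $p(\mu(x))\ge\mu(x)$.

This holds for every $x$, so the maximizer at $\mu$ is $\mu$ itself. Therefore $\overline{\mathcal M}$ is the whole simplex. Definition 2 and compactness now give $\rho(x;h)=\mu_h(x)+o(1)$.

Finally, let $n\to\infty$ and $\mu_h\to\mu$ for an arbitrary $\mu$. Append to $h$ first $n$ copies of some $y\ne x$, and then $\lfloor\delta n\rfloor$ copies of $x$. The increase in the log-odds of $x$ over the second block tends to $\log(1+\delta/\mu(x))$, which is infinite if $\mu(x)=0$. By (2) and monotonicity, this increase is at most $\delta n/\hat N(x;h)$. Letting $\delta\to0$ gives $\limsup\hat N(x;h)/n\le\mu(x)$. ∎

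### C.3 Models of Bounded Dimension (Theorem 3)

*Proof.* We may assume that $C<\infty$. A history of length $m$ has empirical entropy at most $\log m$. As $e^\gamma<2$, Proposition 2 gives
$$\sum_{x_1,\dots,x_m}\ \sup_{\theta\in\mathcal M}\prod_{t=1}^m\theta(x_t)\ \ge\ K^m(2m)^{-Cm}.\tag{11}$$

Let $J=\lceil\log_2K\rceil$. Round each $\theta(x)$ up to the nearest element $\bar\theta(x)$ of $\{1,2^{-1},\dots,2^{-J}\}$. Then $\bar\theta\le2\theta+1/K$, so $\bar\theta$ has total mass at most $3$. It is determined by which of the $KJ$ inequalities $\theta(x)>2^{-j}$ hold.

A family of VC dimension at most $d$ cuts out at most $(r+1)^d$ subsets of any $r$ points (Sauer, 1972). So there are at most $(KJ+1)^d\le K^{2d}$ functions $\bar\theta$, and the left side of (11) is at most $K^{2d}3^m$. Taking logarithms and using $C\ge1$,
$$(1-2d/m)\log K\le C\log2m+\log3\le C\log6m .$$
The choice $m=\lceil d\log d\rceil$ gives the last statement. ∎

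### C.4 Other Generalized Counts (Corollary 1)

*Proof.* Since $R$ is nondecreasing, a model that reproduces it within a factor $D$ has drawdown $C\le D$.

(a) We have $\hat N(x;y^n)\ge cn/D$, so (10) keeps $\rho(x;y^n)$ bounded away from zero. But $F(e_y)=0$ by Lemma 5, and so $\rho(y;y^n)\to1$, a contradiction.

(b) Alternate between the two orthogonal vectors for an even number $n$ of steps. Every state then has $R=1+n/2$, and hence $\hat N\ge n/(2D)$. Theorem 2 gives $K^{1/C}\le70(1+\log2)D\le120D$. Therefore $K\le(120D)^C\le(120D)^D$. ∎
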